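# Lotteries Solve Policy-Conditioned Robust MDPs up to a Logarithmic Error, for Any Number of Reference Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a robust policy remember when its uncertainty set is defined by the trajectories of other policies? For one reference policy, Tirinzoni, Chen, Petrik and Ziebart propose a deterministic policy that tracks a continuous belief state. They leave open how to handle many reference policies without discretizing a belief space of growing dimension. We show that every deterministic policy can lose an amount linear in the horizon $T$, and we give a corrected recursion for any number $K$ of reference policies. Our main theorem then removes the belief state. One initial lottery over $K+1$ Markovian policies, found by a concave program of polynomial size, is within $O(\log T)$ of the best history-dependent policy in the entropy-regularized game. Without regularization the error is $O(\sqrt{T\log T})$. Examples show that both rates are sharp for the value that the lottery certifies.

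## 1 Introduction

Data about a decision process often consist of trajectories from policies that were run in the past. Tirinzoni et al. [1] turn such data into a non-rectangular uncertainty set, in which nature may use any history-dependent dynamics that reproduce the feature statistics of a reference policy. Duality reduces robust control to a zero-sum game. Their main result [1, Theorem 2] is a dynamic program for this game, over states augmented with a belief about which policy is acting.

Two difficulties remain. The program returns a deterministic policy, although a controller can benefit greatly from resembling a randomized reference policy. Also, each further reference policy adds a dimension to the belief, so a grid has size exponential in $K$. The second difficulty is posed as future work in [1, Section 5].

We make three contributions. (1) *An exact solution:* We give the optimal recursion for every $K$, and show that the policy of [1, Theorem 2] can lose $\Omega(T)$ even when $K=1$. (2) *Removal of the belief state:* Our main result, Theorem 2, replaces the $K$-dimensional belief first by a scalar belief and then by a lottery over Markovian policies. In the regularized game each replacement costs $O(\log T)$, and the lottery is computed in time polynomial in $K$. (3) *Sharp rates:* The logarithmic gap, and its unregularized counterpart $\sqrt{T\log T}$, occur with two states and two actions.

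Section 2 gives background. Section 3 states the results and applies them to the constrained problem. Section 4 presents the examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Robust control

Rectangular uncertainty sets admit dynamic programming [2, 3, 4], as do some structured couplings [5]. General couplings of a fixed Markovian kernel make policy evaluation NP-hard [4] and discounted policy existence undecidable [6]. The formulation of [1], our closest predecessor, regains convexity by letting nature depend on the history.

With several reference policies, nature faces a multi-model planning problem [7]. Belief-grid guarantees for such problems are exponential in the number of models (see, e.g., [8]). Identifying a well-separated model before acting on it is a familiar remedy in single-controller problems [9], and we use it on nature's side.

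### 2.2 Games with hidden types

The game of [1] resembles a reputation game [10] in which the reference policies are commitment types. Belief recursions and initial lotteries are classical in repeated games with incomplete information [11], where errors of order $\sqrt T$ and $\log T$ also arise [12].

Nature's strategies below monitor the controller and fall back on worst-case play, as in Radner's statistical monitoring [13] and beyond-worst-case synthesis [14]. Spreading corrections over the remaining horizon to obtain a logarithmic loss is known from revenue management [15]. Our setting needs more than these ideas. Nature must cap the return of every policy, even when the fallback has no slack, with constants that do not depend on a nondegeneracy gap.

### 2.3 Processes and causal entropy

Let $\mathcal S$ and $\mathcal A$ be finite, let $S_1$ have a known distribution, and consider $T\ge3$ transitions. Policies $\pi$ and dynamics $\tau$ are randomized and history-dependent. As in [1], nature may choose any next-state distribution $p_t=\tau(\cdot\mid S_{1:t},A_{1:t})$.

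Fix a temperature $\theta\ge0$. For a reward function $F$, define

$$
\Omega(p)=\theta\sum_{s'}p(s')\ln\big(|\mathcal S|\,p(s')\big),\qquad
F[s,a,p]=\sum_{s'}p(s')F(s,a,s')+\Omega(p),
$$

$$
U_F(\pi,\tau)=\mathbb E_{\pi,\tau}\sum_{t=1}^T F[S_t,A_t,p_t].
$$

Up to a constant, $U_F$ is the expected return minus $\theta$ times the causal entropy. If $F$ takes values in $[0,1]$, then

$$0\le F[s,a,p]\le B:=1+\theta\ln|\mathcal S|.$$

We identify $\pi$ and $\tau$ with their causally conditioned probabilities, which form compact convex sets. Then $U_F$ is continuous and linear in $\pi$. It is convex in $\tau$, since its nonlinear terms are perspectives of $\Omega$.

## 3 Robust Control with Many Reference Policies

### 3.1 Defining the Game

Let $\pi_1,\dots,\pi_K$ be distinct stationary Markovian reference policies. Give them weights $\alpha_k>0$ that sum to one. Let $R,R_1,\dots,R_K$ be reward functions with values in $[0,1]$. Other ranges are handled by shifting the rewards and rescaling them together with $\theta$.

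**Definition 1.** *The mixed objective game has value*

$$
V=\max_\pi\min_\tau J(\pi,\tau),\qquad
J(\pi,\tau)=U_R(\pi,\tau)+\sum_{k=1}^K\alpha_kU_{R_k}(\pi_k,\tau). \tag{1}
$$

For $K=1$ this is the game of [1, Theorem 2], with the regularizer chosen in its proof and $\theta$ proportional to $1/\lambda$. The rewards $R_k$ come from the multipliers of the feature constraints (Section 3.4).

### 3.2 Exact Minimax Control

**Theorem 1.** *For $z\ge0$ and $w\in\mathbb R_{\ge0}^K$, write $w^{s,a}_k=w_k\pi_k(a|s)$. Set $W_{T+1}=0$ and*

$$
W_t(s,z,w)=\max_{\substack{z_a\ge0\\ \sum_a z_a=z}}\ \sum_a\min_p\Big\{z_aR[s,a,p]+\sum_kw^{s,a}_kR_k[s,a,p]+\sum_{s'}p(s')W_{t+1}(s',z_a,w^{s,a})\Big\}. \tag{2}
$$

*Then $V=\mathbb E\,W_1(S_1,1,\alpha)$. An optimal policy takes action $a$ with probability $z_a/z$ and updates $(z,w)$ to $(z_a,w^{s,a})$.*

For $\theta>0$ the inner minimum is a softmin. By homogeneity, $(z,w)$ can be normalized to a $K$-dimensional belief, which for $K=1$ is the belief of [1]. The policy of [1] places all of $z$ on one action. Theorem 3(a) shows that this restriction is not valid in general.

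### 3.3 Removing the Belief State

We consider two simpler policies. The first draws an index $k$ from a probability vector $(z_1,\dots,z_K)$ and then plays optimally as if $\pi_k$ were the only reference policy. By Theorem 1, it needs only a scalar belief. Its value is certified by

$$
D=\max_z\sum_{k=1}^K\max_\pi\min_\tau\big\{z_kU_R(\pi,\tau)+\alpha_kU_{R_k}(\pi_k,\tau)\big\}. \tag{3}
$$

The second needs no belief. Let $\pi_0$ be a Markovian *safe policy*, attaining $G=\max_\pi\min_\tau U_R(\pi,\tau)$. Ordinary robust value iteration finds it.

**Definition 2.** *A lottery draws $k$ once from a probability vector $(z_0,\dots,z_K)$ and follows $\pi_k$ throughout. Its certificate is*

$$
\mathcal L(z)=z_0G+\sum_{k=1}^K\min_\tau\big\{z_kU_R(\pi_k,\tau)+\alpha_kU_{R_k}(\pi_k,\tau)\big\}, \tag{4}
$$

*and we write $L=\max_z\mathcal L(z)$.*

Each minimum in (4) is an ordinary regularized MDP for nature. The function $\mathcal L$ is concave, and its value and a supergradient cost $O(K|\mathcal S|^2|\mathcal A|T)$ operations. The supergradients have entries in $[0,BT]$. Projected supergradient ascent therefore reaches accuracy $\varepsilon$ after $\mathrm{poly}(K,BT/\varepsilon)$ evaluations.

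We measure how much the reference policies differ by

$$
\Delta=\min_{j\ne k}\frac1{|\mathcal S|}\sum_s\Big(1-\sum_a\sqrt{\pi_j(a|s)\pi_k(a|s)}\Big)>0 .
$$

Let $n=\lceil\ln(KT)/\Delta\rceil$, with $n=0$ if $K=1$.

**Theorem 2 (main result).** *The policies attaining (3) and (4) guarantee $J\ge D$ and $J\ge L$, respectively, against all dynamics. Moreover, $L\le D\le V$, and:*

*(a) $V-D\le 2n+3B$.*

*(b) If $\theta>0$, then $D-L\le c(\theta)\ln T$. The constant $c(\theta)\ge1$ depends on $\theta$ alone, and is $e^{O(1/\theta)}$ for $\theta\le1$.*

*(c) For every $\theta\ge0$, $D-L\le CB\sqrt{T\ln T}$, where $C$ is an absolute constant.*

No coverage or mixing assumption is made on the reference policies. The bound in (b) is independent of $K$, $|\mathcal S|$, $|\mathcal A|$, the rewards and the reference policies.

Intuitively, nature can identify a reference policy after $n$ steps. It can then notice any controller that earns much more than this policy would, and punish it at little cost to the reference terms. The controller can therefore do little better than imitate a reference policy or play safely.

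### 3.4 Parameter Optimization

We now restore the marginal constraints. For features $\phi(s,a,s')\in[0,1]^d$ and time-averaged statistics $\widehat\kappa_k$, let

$$
\Xi_\beta=\Big\{\tau:\ \Big\|\tfrac1T\,\mathbb E_{\pi_k,\tau}\sum_t\phi(S_t,A_t,S_{t+1})-\widehat\kappa_k\Big\|_\infty\le\beta\ \text{ for all }k\Big\}.
$$

The extension of [1, Definition 2] to $K$ reference policies is

$$
P=\max_\pi\min_{\tau\in\Xi_\beta}\Big\{U_R(\pi,\tau)+\frac1K\sum_kU_0(\pi_k,\tau)\Big\}, \tag{5}
$$

where $U_0$ contains only the regularizer. Write $\mathcal L(z,\omega)$ for (4) with $\alpha_k=1/K$ and $R_k=K\omega_k\cdot\phi$.

**Corollary 1.** *Suppose $\Xi_{\beta-\xi}\ne\emptyset$ for some $\xi\in(0,1]$, and put $M=2KB/\xi$. Maximize the jointly concave function*

$$
\mathcal L(z,\omega)-T\sum_k\big(\omega_k\cdot\widehat\kappa_k+\beta\|\omega_k\|_1\big) \tag{6}
$$

*over probability vectors $z$ and multipliers with $\sum_k\|\omega_k\|_1\le2B/\xi$. The resulting lottery is optimal for (5) up to*

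$$
\mathrm{err}=O(M)\Big(n+\min\big\{c(\theta/M)\ln T,\ \sqrt{T\ln T}\big\}\Big),\qquad c(0):=\infty .
$$

*If $\theta=0$, let $G_k$ be the least return of $\pi_k$ over dynamics satisfying the $k$-th constraint alone. Then*

$$0\le P-\max\{G,G_1,\dots,G_K\}\le\mathrm{err}.$$

Each $G_k$ is the value of a linear program in time-indexed occupancy measures. Over long horizons, the unregularized problem thus reduces to selecting one of $K+1$ policies.

## 4 Examples

**Theorem 3.** *There are instances with two states and two actions that have the following properties.*

*(a) For each $\theta>0$, an instance with $K=1$ has $V-L=\Omega(\ln T)$. In this instance, every deterministic history-dependent policy guarantees at most $L-\Omega(T)$.*

*(b) For $\theta=0$, an instance with $K=1$ has $V-L\ge\frac1{16}\sqrt{T\ln T}-\frac12$.*

*(c) For $\theta=0$ and each $\Delta\in(0,1)$, an instance with $K=2$ has $V-D\ge T/4$ whenever $T\le1/(8\Delta)$.*

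Since $D=V$ when $K=1$, the rates in Theorem 2(b) and (c) cannot be improved. Neither can the order $1/\Delta$ in Theorem 2(a). In instance (a), the policy of [1, Theorem 2] loses $\Omega(T)$ however finely its belief is discretized, while the lottery loses $O(\ln T)$.

## 5 Conclusion & Future Work

We have corrected the belief recursion of [1], extended it to many reference policies, and shown that a lottery replaces it at a logarithmic cost. The result also limits what the formulation can certify. Against history-dependent dynamics, the guaranteed gain per step over imitation and safe play vanishes with the horizon.

Theorem 2 is an additive approximation, and is informative once $T$ is large compared with $n$. At low temperature, its bound (c) can be better than (b). Corollary 1 needs a feasibility margin, so it does not cover features that forbid transitions outright. Treating such hard constraints, and finding the coefficient of $\ln T$, are natural next steps.

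## A Proofs

### A.1 Proof of Theorem 1

Fix $\pi$ and a history $h$ ending in state $s$ at time $t$. Let $z$ be the product of $\pi$'s action probabilities along $h$. Let $w_k$ be $\alpha_k$ times the corresponding product for $\pi_k$.

Let $N_t(h)$ be nature's minimum of the remaining payoffs, weighted by $(z,w)$. Nature chooses separately after each action and each successor. Hence $N_t(h)$ equals the sum in (2), with $z_a=z\pi(a|h)$ and with $N_{t+1}(h,a,s')$ in place of $W_{t+1}$.

This sum is nondecreasing in every $N_{t+1}(h,a,s')$. The controller chooses its continuations after distinct pairs $(a,s')$ independently, so it can maximize all these terms at once. Backward induction gives (2) and the stated policy. The maxima are attained by continuity. ∎

### A.2 Proof of Theorem 2: guarantees and part (a)

By linearity of $U_R$ in $\pi$, the payoff $J$ of either proposed policy is a sum over the initial draw. Minimizing each summand separately gives the guarantees $D$ and $L$. In particular, $D\le V$. Merging a lottery's components $0$ and $1$ gives a candidate for (3), so $L\le D$.

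Write $\pi^k$ for the policy in the $k$-th term of (3). The vector $(z_k\pi^k)_k$ ranges over a compact convex set. The objective is affine in this vector and convex in nature's $K$ choices. The minimax theorem gives

$$
D=\min_{\tau_1,\dots,\tau_K}\Big\{\max_{k,\pi}U_R(\pi,\tau_k)+\sum_k\alpha_kU_{R_k}(\pi_k,\tau_k)\Big\}. \tag{7}
$$

Take minimizers in (7), and let nature act as follows until the horizon ends:

1. Draw $S_2,\dots,S_{n+1}$ independently and uniformly.
2. Choose $\hat k$ by maximum likelihood from the actions taken in these states.
3. Draw $S_{n+2}$ from the initial distribution and start $\tau_{\hat k}$ afresh.

The first $n+1$ steps add at most $n+B$ to each $U$. Payoffs are nonnegative, so truncating $\tau_{\hat k}$ cannot increase them. Any controller therefore receives at most $n+B+\max_{k,\pi}U_R(\pi,\tau_k)$.

Under $\pi_k$, apply Markov's inequality to the square root of each likelihood ratio. This gives

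$$\Pr(\hat k\ne k)\le(K-1)(1-\Delta)^n\le1/T.$$

The payoff of $\pi_k$ is thus at most $n+B+U_{R_k}(\pi_k,\tau_k)+B$. Summing with the weights in (1) proves (a). ∎

### A.3 Proof of Theorem 2: parts (b) and (c)

**Stationary equations.** Fix a stationary policy $\sigma$ and a reward $F$ with values in $[0,1]$. There are numbers $g,\gamma$ and functions $h_0,h\in[0,1]^{\mathcal S}$ such that

$$
g+h_0(s)=\max_a\min_p\{R[s,a,p]+p\cdot h_0\}, \tag{8}
$$

$$
\gamma+h(s)=\sum_a\sigma(a|s)\min_p\{F[s,a,p]+p\cdot h\}. \tag{9}
$$

Indeed, either right side defines a continuous operator $\mathcal T$. All entries of $\mathcal Th$ lie in $\min_p\{\Omega(p)+p\cdot h\}+[0,1]$. Brouwer's theorem therefore applies to $h\mapsto\mathcal Th-\min_s(\mathcal Th)(s)$ on $[0,1]^{\mathcal S}$.

Call a kernel *greedy* if it attains the inner minima. Comparison with the uniform distribution shows that $0\le g\le2$ and that greedy kernels have $\Omega\le2$. Their one-step payoffs are therefore at most $3$.

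Let $\tau_0$ be greedy for (8). Telescoping (8) gives two facts:

- $G\ge Tg-1$.
- Against $\tau_0$, every policy earns at most $jg+1$ in expectation over $j$ steps, from any state.

Let $\operatorname{gap}(s,a,p)\in[0,B+1]$ be the excess of $F[s,a,p]+p\cdot h$ over its minimum. Telescoping (9) gives

$$
\Big|U_F(\sigma,\tau)-T\gamma-\mathbb E_{\sigma,\tau}\sum_t\operatorname{gap}(S_t,A_t,p_t)\Big|\le1. \tag{10}
$$

Let $\mathcal M(\sigma)$ be the polytope of distributions $\mu(s,a,s')$ whose two state marginals equal a common $\nu$ and for which $\mu(s,a)=\nu(s)\sigma(a|s)$. The function

$$F[\mu]=\sum_{s,a}\mu(s,a)\,F[s,a,\mu(\cdot|s,a)]$$

is continuous and convex. It equals $\gamma$ plus the average gap. A greedy kernel has a stationary distribution, so $\min_\mu F[\mu]=\gamma$, and every minimizer is greedy on its support.

**Lemma 1.** *Let $\mu$ minimize $F[\cdot]$ on $\mathcal M(\sigma)$, put $r=R[\mu]$, and let $\max\{g,r\}\le v\le3$. There are dynamics $\tau$ such that*

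*(i) $U_R(\pi,\tau)\le Tv+E$ for every $\pi$;*

*(ii) $\mathbb E_{\sigma,\tau}\sum_t\operatorname{gap}(S_t,A_t,p_t)\le E$;*

*(iii) $U_R(\sigma,\tau)\ge Tv-E$ if $r=v$.*

*One may take $E=O(B\sqrt{T\ln T})$. If $\theta>0$, one may instead take $E=c'(\theta)\ln T$, where $c'(\theta)=e^{O(1/\theta)}$ for $\theta\le1$.*

We prove the lemma in A.4 and A.5. To deduce the theorem, consider the convex program

$$
u=\min\Big\{v+\sum_k\alpha_kR_k[\mu_k]:\ \mu_k\in\mathcal M(\pi_k),\ v\ge g,\ v\ge R[\mu_k]\text{ for all }k\Big\}.
$$

Its inequalities hold strictly for large $v$, so an optimum has Lagrange multipliers $z_0,\dots,z_K\ge0$. They sum to one because $v$ is free. They also satisfy $z_k(v-R[\mu_k])=0$, and each $\mu_k$ minimizes $F_k[\cdot]$, where

$$F_k=\frac{z_kR+\alpha_kR_k}{z_k+\alpha_k}.$$

With $\gamma_k=F_k[\mu_k]$, duality gives $u=z_0g+\sum_k(z_k+\alpha_k)\gamma_k$. By (10) and $G\ge Tg-1$,

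$$L\ge\mathcal L(z)\ge Tu-2 .$$

At the optimum, $v=\max\{g,R[\mu_1],\dots,R[\mu_K]\}\le3$. Apply Lemma 1 to each $(\pi_k,F_k,\mu_k)$ to obtain $\tau_k$. By (10), (ii), (iii) and complementary slackness,

$$
\begin{aligned}
\alpha_kU_{R_k}(\pi_k,\tau_k)&=(z_k+\alpha_k)U_{F_k}(\pi_k,\tau_k)-z_kU_R(\pi_k,\tau_k)\\
&\le T\alpha_kR_k[\mu_k]+(z_k+\alpha_k)(1+E)+z_kE .
\end{aligned}
$$

Substituting this and (i) into (7) yields $D\le Tu+4E+2\le L+4E+4$. ∎

In the next two subsections, $\nu$ is the state marginal of $\mu$. The kernel $\tau^*$ is greedy for (9) and agrees with $\mu$ on its support. We abbreviate $\tau^*(\cdot|s,a)$ to $\tau^*$ when $(s,a)$ is clear.

### A.4 Proof of Lemma 1: the logarithmic bound

Let $\theta>0$ and $m=e^{-2/\theta}$. Constants in this subsection depend only on $\theta$, and are bounded by polynomials in $1/m$, $\theta$ and $1/\theta$.

Greedy kernels are Boltzmann distributions with energies in $[0,2]$. All entries of $\tau^*$, $\tau_0$ and $\nu$ therefore lie in $[m/|\mathcal S|,\ 1/(m|\mathcal S|)]$. Also, $\operatorname{gap}(s,a,p)=\theta\,\mathrm{KL}(p\|\tau^*)$.

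**Step 1: decomposing the payoff.** The chain $(\sigma,\tau^*)$ contracts the span by a factor $1-m$. Hence there is a function $q$ of span at most $3/m$ with

$$r+q(s)=\sum_a\sigma(a|s)\big(R[s,a,\tau^*]+\tau^*\cdot q\big).$$

Define

$$
\begin{aligned}
\Gamma(s,a)&=R[s,a,\tau^*]+\tau^*\cdot q-r-q(s),\\
Z(s,a,s')&=R(s,a,s')+\theta\ln\big(|\mathcal S|\tau^*(s'|s,a)\big)+q(s')-R[s,a,\tau^*]-\tau^*\cdot q .
\end{aligned}
$$

Here $\Gamma$ has mean zero under $\sigma(\cdot|s)$, and $Z$ has mean zero under $\tau^*(\cdot|s,a)$. Both are bounded in absolute value by $5+3/m$. Put

$$
N=10+6/m+2\theta,\qquad \operatorname{var}(s,a)=\tau^*\cdot Z^2,\qquad I=\mathbb E_\mu\operatorname{var},\qquad \delta=v-r .
$$

For every distribution $p$,

$$
X(s,a,p):=R[s,a,p]+p\cdot q-q(s)-v=\Gamma(s,a)-\delta+p\cdot Z+\theta\,\mathrm{KL}(p\|\tau^*). \tag{11}
$$

**Step 2: bounding the fluctuations due to actions.** Consider the policy $\sigma'=\sigma(1+\Gamma/N)\le2\sigma$. Let $\nu'$ be stationary for $(\sigma',\tau_0)$. This chain earns at most $g\le v$ per step, so its stationary average of $X$ is at most zero.

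Write $\chi^2=\chi^2(\tau_0\|\tau^*)$. Since $\tau_0/\tau^*\le m^{-2}$, we have $\mathrm{KL}(\tau_0\|\tau^*)\ge m^2\chi^2/2$. By Cauchy–Schwarz,

$$
\tau_0\cdot Z+\theta\,\mathrm{KL}(\tau_0\|\tau^*)\ge-\sqrt{\chi^2\operatorname{var}}+\frac{\theta m^2\chi^2}2\ge-\frac{\operatorname{var}}{2\theta m^2}.
$$

Now average (11) over this chain, using $m^2\le\nu'/\nu\le m^{-2}$. We obtain

$$
\frac{m^2}{N}\,\mathbb E_\mu\Gamma^2\le\delta+\frac{I}{\theta m^4}. \tag{12}
$$

Thus the actions create little noise unless nature has slack $\delta$ or variance $I$ with which to counter it.

**Step 3: nature's control.** For $e\in[-1,1]$, let $p^e=\tau^*(1-eZ/N)$. This is a distribution between $\tau^*/2$ and $3\tau^*/2$. It satisfies

$$
p^e\cdot Z=-\frac{e\operatorname{var}}N,\qquad
0\le\theta\,\mathrm{KL}(p^e\|\tau^*)\le\frac{\theta e^2\operatorname{var}}{N^2}\le\frac{e^2\operatorname{var}}{2N}.
$$

Nature uses $\tau^*$ at step $1$. At step $t\ge2$ it uses $p^{e_t}$, where $e_t$ depends only on the history through $A_{t-1}$. Write $\mathbb E_t$ for expectation under $\sigma$ given that history, and put $X_t=X(S_t,A_t,p_t)$.

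The conditional law of $S_t$ is between $m^2\nu/2$ and $2\nu/m^2$. By (11) and (12), there is therefore a constant $\Lambda\ge\max\{1,I\}$ such that

$$
|X_t|\le\Lambda,\qquad
\mathbb E_tX_t=-\delta-e_ti_t\ \text{ for some } i_t\ge I/\Lambda, \tag{13}
$$

$$
\mathbb E_tX_t^2\le\Lambda(I+\delta),\qquad
\mathbb E_t\operatorname{gap}\le\Lambda e_t^2I. \tag{14}
$$

The bound on $|X_t|$ holds under every policy.

Nature tracks a reserve defined by $Y_2=0$ and $Y_{t+1}=Y_t-X_t$. Put $\ell=4\Lambda^4$, $b=4\Lambda^3$ and $w_t=1+I(T+1-t)/b$. Define $\Phi_t=\psi+\psi_t$, where

$$
\psi(y)=\begin{cases}-\ell\ln(1+y/\ell),&y\ge0,\\ \ell\,(\exp(-y/\ell)-1),&y<0,\end{cases}
\qquad
\psi_t(y)=\mathbb 1[\delta=0]\Big(\sqrt{y_+^2+w_t^2}-w_t\Big).
$$

The first term penalizes a low reserve. The second penalizes a reserve left unspent. Set

$$
x_1=-\psi'(Y_t),\qquad \bar x_1=\min\{x_1,1\},\qquad x_2=\psi_{t+1}'(Y_t),\qquad e_t=\frac{\bar x_1-x_2}{2\Lambda^2}.
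$$

Let $\zeta$ be the first $t\le T+1$ with $Y_t\le-\ell\ln(1+T)$, and let $\mathcal E$ be the event that such a time exists. Otherwise set $\zeta=T+1$. From step $\zeta$ on, nature uses $\tau_0$.

**Step 4: drift of the potential.** Fix $2\le t<\zeta$, and put $\Theta=(x_1-x_2)(\bar x_1-x_2)$. If $Y_t\ge0$ then $x_1=\bar x_1$, and if $Y_t<0$ then $x_2=0$. In both cases,

$$
\Theta=x_1\bar x_1+x_2^2-2x_1x_2\ge(\bar x_1-x_2)^2,\qquad x_1x_2\le\frac{\ell}{w_{t+1}},\qquad x_2\delta=0 .
$$

Direct differentiation gives three further facts:

- We have $\psi''(Y_t)=x_1\bar x_1/\ell$, and $\ln\psi''$ is $(2/\ell)$-Lipschitz. Hence $\psi''\le2\psi''(Y_t)$ within distance $\Lambda$ of $Y_t$.
- The derivative $\psi_{t+1}'$ is Lipschitz with constant $\mathbb 1[\delta=0]/w_{t+1}$.
- We have $\psi_{t+1}(Y_t)-\psi_t(Y_t)\le x_2^2I/b$, because $1-w/\sqrt{y^2+w^2}\le y^2/(y^2+w^2)$.

Taylor's theorem, (13) and (14) now give

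$$
\begin{aligned}
\mathbb E_t\big[\Phi_{t+1}(Y_{t+1})+\operatorname{gap}\big]-\Phi_t(Y_t)
&\le\frac{x_2^2I}{b}-x_1\delta-\frac{2\Theta I}{b}+\frac{x_1\bar x_1(I+\delta)}{b}+\frac{\Lambda I}{2w_{t+1}}+\frac{\Theta I}{b}\\
&\le\frac{2x_1x_2I}{b}+\frac{\Lambda I}{2w_{t+1}}
\le\frac{3\Lambda I}{w_{t+1}}\le\frac{3\ell}{T+1-t}.
\end{aligned}
$$

The last step uses $I\le b$. Since $\Phi_2(0)=0$, summation yields

$$
\mathbb E_{\sigma,\tau}\Big[\Phi_\zeta(Y_\zeta)+\sum_{t<\zeta}\operatorname{gap}\Big]\le3\ell(1+\ln T).
$$

On $\mathcal E$ we have $\Phi_\zeta(Y_\zeta)\ge\ell T$. Off $\mathcal E$ we have $Y_\zeta\le\Lambda T$ and $w_\zeta=1$, so

$$\Phi_\zeta(Y_\zeta)\ge-\ell\ln(1+T)+\mathbb 1[\delta=0](Y_\zeta)_+-1 .$$

Consequently, under $\sigma$,

$$
T\Pr(\mathcal E)+\mathbb E\sum_{t<\zeta}\operatorname{gap}+\mathbb 1[\delta=0]\,\mathbb E(Y_\zeta)_+=O(\ell\ln T). \tag{15}
$$

**Step 5: the three guarantees.** Under any policy, $p_t\cdot q$ is the conditional mean of $q(S_{t+1})$. Therefore

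$$
\mathbb E\sum_{2\le t<\zeta}\big(R[S_t,A_t,p_t]-v\big)=-\mathbb EY_\zeta+\mathbb E\big[q(S_2)-q(S_\zeta)\big]. \tag{16}
$$

On every path, $-Y_\zeta\le\ell\ln(1+T)+\Lambda$. The steps from $\zeta$ on yield at most $(T+1-\zeta)v+1$ in conditional expectation. Step $1$ yields at most $3$. This proves (i).

The gap of $\tau_0$ is at most $4$ per step, so (15) proves (ii).

If $\delta=0$, then (16) and nonnegativity of the payoffs give

$$U_R(\sigma,\tau)\ge v\,\mathbb E(\zeta-2)-\mathbb E(Y_\zeta)_+-3/m .$$

Since $\mathbb E(\zeta-2)\ge T-1-T\Pr(\mathcal E)$, (15) proves (iii). ∎

### A.5 Proof of Lemma 1: the bound for every temperature

The chain $(\sigma,\tau^*)$ may now mix slowly or not at all. We show that large fluctuations give nature a proportionally large ability to steer by restarting the chain.

Let $f(s,a)=(R[s,a,\tau^*]-r)/3\in[-1,1]$. Let $f_j(s)$ be the expected sum of $f$ over $j$ steps of the chain from $s$, so that $\mathbb E_\nu f_j=0$. Put

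$$\ell=\big\lceil\sqrt{T/\ln T}\,\big\rceil,\qquad H=\max_{1\le j\le\ell}\mathbb E_\nu|f_j|,$$

and let $j^*$ attain the maximum. Starting from $\nu$, for every $j\le\ell$,

$$
\mathbb E\Big(\sum_{t\le j}f(S_t,A_t)\Big)^2\le j+2\sum_{t<j}\mathbb E\big[f(S_t,A_t)f_{j-t}(S_{t+1})\big]\le j(1+2H). \tag{17}
$$

Divide steps $2,\dots,T$ into blocks of length $\ell$, with a possibly shorter last block. Let $Q_i$ be the sum of $f$ over the first $i$ complete blocks. Let $\varsigma\in\{-1,1\}$ be the sign of $Q_i$, taking $1$ at zero. Nature draws the first state of the next block from

$$
\nu_\varsigma(s)=\nu(s)\Big(1-\frac\varsigma2\big(\operatorname{sgn}f_{j^*}(s)-\mathbb E_\nu\operatorname{sgn}f_{j^*}\big)\Big).
$$

This is a probability distribution bounded by $2\nu$. If $j^*<\ell$, nature redraws the state from $\nu$ after $j^*$ steps of the block. All other transitions use $\tau^*$.

Under $\sigma$, the second part of a block is independent of the first and has mean zero. Given the earlier blocks, (17) shows that the block sum $X$ satisfies

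$$|X|\le\ell,\qquad \mathbb E[\varsigma X]=-H/2,\qquad \mathbb EX^2\le2\ell(1+2H).$$

Take $\eta=1/(8\ell)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\eta\varsigma X}\le1-\eta H/2+2\eta^2\ell(1+2H)=1+2\eta^2\ell .$$

If $|Q_i|\ge\ell$, then $|Q_{i+1}|=|Q_i|+\varsigma X$. Otherwise $e^{\eta|Q_{i+1}|}\le2$. Hence

$$\mathbb Ee^{\eta|Q_{i+1}|}\le(1+2\eta^2\ell)\,\mathbb Ee^{\eta|Q_i|}+2,$$

and so $\mathbb Ee^{\eta|Q_i|}\le(1+2i)e^{2\eta^2T}\le3T^2$. Put $W=32\ell\ln T$. By Markov's inequality and a union bound, some $|Q_i|$ exceeds $W$ with probability at most $3/T$ under $\sigma$. When this first happens, nature switches permanently to $\tau_0$.

There are at most $2(T/\ell+1)$ redraws. Each changes the one-step payoff by at most $B$. On every path, until the switch, the payoff of the first $t$ steps therefore differs from $tr$ by at most

$$3(W+\ell)+O\big(B(T/\ell+1)\big)=O\big(B\sqrt{T\ln T}\big).$$

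After a switch at time $t$, the remaining expected payoff is at most $(T-t)g+1$. Since $r,g\le v$, this proves (i).

Gaps occur only at redraws or after the switch, which proves (ii). For (iii), use the pathwise estimate when there is no switch, and nonnegativity of the payoffs otherwise. ∎

### A.6 Proof of Corollary 1

For fixed $\pi$, the minimization in (5) is a strictly feasible convex program whose objective lies in $[0,2BT]$. It therefore has an optimal multiplier $\omega$. Evaluating the Lagrangian at a point of $\Xi_{\beta-\xi}$ gives

$$0\le2BT-\xi T\sum_k\|\omega_k\|_1 .$$

Thus $P$ is the maximum, over the stated ball, of expression (6) with the game value $V(\omega)$ in place of $\mathcal L(z,\omega)$.

On this ball every reward has range at most $M$. Shift the rewards and divide the game by $M$. The temperature becomes $\theta/M$, and the new value of $B$ is at most $2$. Theorem 2 gives $V(\omega)-\max_z\mathcal L(z,\omega)\le\mathrm{err}$ uniformly on the ball. By weak duality, the lottery $z$ guarantees at least (6) in problem (5). This proves the first claim. Joint concavity holds because $\mathcal L$ is a sum of minima of affine functions of $(z,\omega)$.

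For $\theta=0$, weak duality for each constraint separately bounds (6) by $z_0G+\sum_kz_kG_k$. Conversely, $\pi_0$ guarantees $G$, and $\pi_k$ guarantees $G_k$. ∎

### A.7 Proof of Theorem 3

**(a)** Take $\mathcal S=\mathcal A=\{0,1\}$, a uniform reference policy, $R=\kappa a+s'/2$ and $R_1=1-s'$, with $\kappa$ chosen below. Identify $p$ with the probability of state $1$, and define

$$x(p)=p/2+\Omega(p),\qquad y(p)=1-p+\Omega(p),\qquad u(z)=\min_p\{zx(p)+y(p)\}.$$

The function $u$ is smooth, concave and Lipschitz on $[0,\infty)$. At $z=1$ the minimizing $p$ exceeds $1/2$, so $u'(1)>1/4\ge x_0:=\min_px(p)$. Choose $\kappa=\min\{1/2,\ u'(1)-x_0\}>0$.

The lottery with mass $z$ on the reference policy has certificate

$$T\big[(1-z)(\kappa+x_0)+z\kappa/2+u(z)\big].$$

The bracket has derivative at least $\kappa/2$ on $[0,1]$. Therefore

$$L=T\big(\kappa/2+u(1)\big)\ge T\big(\kappa+x_0+u(0)\big)+\kappa T/2 .$$

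Against a deterministic policy, let nature minimize $x$ while all actions so far agree with that policy, and minimize $y$ afterwards. The reference policy agrees through step $t$ with probability $2^{-t}$. Hence

$$J\le T\big(\kappa+x_0+u(0)\big)+B\le L-\kappa T/2+B .$$

Next, let the controller choose independent actions with $\Pr(A_t=1)=(1+\epsilon_t)/2$, where $\epsilon_t=\epsilon/(T+1-t)$ and $0<\epsilon\le1/2$. Let $Z_t$ be the likelihood ratio of its first $t$ actions. Under the reference policy,

$$\mathbb EZ_t=1,\qquad \operatorname{Var}Z_t=\prod_{i\le t}(1+\epsilon_i^2)-1\le2\sum_{i\le t}\epsilon_i^2 .$$

Since $u$ is smooth and Lipschitz, there is $c_0$ such that $u(z)\ge u(1)+u'(1)(z-1)-c_0(z-1)^2$ for all $z\ge0$. For every $\tau$, a change of measure gives

$$
J\ge\sum_t\Big(\frac{\kappa(1+\epsilon_t)}2+\mathbb E\,u(Z_t)\Big)\ge L+\Big(\frac{\kappa\epsilon}2-2c_0\epsilon^2\Big)\sum_{j=1}^T\frac1j .
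$$

A sufficiently small fixed $\epsilon$ proves $V-L=\Omega(\ln T)$.

**(b)** Take $\mathcal S=\{0,1\}$, $\mathcal A=\{-1,1\}$, $S_1=0$ and a uniform reference policy. Let $R=(1+a\mathbb 1[s=0])/2$ and $R_1=\mathbb 1[s=1]$. The reference policy always earns $T/2$ under $R$, and $G=(T+1)/2$. Thus $L=(T+1)/2$.

Let $\pi$ choose independent actions with mean $\epsilon=\frac12\sqrt{\ln T/T}$. If $N$ counts the steps spent in state $1$, then

$$J=\frac T2+\frac\epsilon2\,\mathbb E_{\pi,\tau}(T-N)+\mathbb E_{\pi_1,\tau}N .$$

If $\Pr_{\pi,\tau}(N\ge T/2)\le1/2$, the middle term is at least $\epsilon T/8=\sqrt{T\ln T}/16$.

Otherwise, note that the likelihood ratio has second moment $(1+\epsilon^2)^T\le T^{1/4}$. By Cauchy–Schwarz, $\Pr_{\pi_1,\tau}(N\ge T/2)\ge T^{-1/4}/4$. The last term is then at least $T^{3/4}/8\ge\sqrt{T\ln T}/16$.

**(c)** Take $\mathcal S=\{0,1\}$, $R=0$, $R_1=s'$, $R_2=1-s'$ and $\alpha_1=\alpha_2=1/2$. Use two state-independent reference policies with separation $\Delta$. Then $D=0$.

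For any $\tau$, the two trajectory laws have Bhattacharyya coefficient $(1-\Delta)^T$. Their total variation distance is therefore at most $\sqrt{2T\Delta}$. It follows that $J\ge\frac T2(1-\sqrt{2T\Delta})$, which is at least $T/4$ when $T\le1/(8\Delta)$. ∎
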